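# STALE MEASUREMENTS AND EXPANDING TRUNCATIONS IN PIPE LINE STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the pipe line algorithm of Zhu and Yin is truncated and restarted, the measurements already in progress are still used. We ask which truncation bounds tolerate this. The gains are $n^{-\alpha}$, $1/2<\alpha\le1$, and the regression function has a single root and a Liapunov function. For every positive delay, every dimension and every $p>0$, we give a necessary and sufficient condition on the bounds for convergence with all regression functions of growth $O(|x|^p)$ and all errors satisfying the usual condition. No sequence of bounds works without a growth restriction, so the convergence theorem of Zhu and Yin fails as stated. Discarding the stale measurements removes the restriction.

## 1. Introduction

This paper concerns the interaction of two devices in stochastic approximation: pipe lining, which saves time, and expanding truncation, which provides stability.

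Suppose that the root of $f:\mathbf R^L\to\mathbf R^L$ is sought from measurements $Y_n=f(X_n)+\xi_n$, each taking $r\ge1$ units of time. Zhu and Yin [1] line up $r+1$ processors, so that one measurement is completed at every instant. To avoid growth conditions on $f$, they add the truncations of Chen and Zhu [2]. Fix a point $x^*$ and bounds $0<M_0\le M_1\le\cdots\to\infty$. Given $X_1,\dots,X_{r+1}$, and $\sigma(n)=0$ for $n\le r+1$, form the *proposal*

$$U_{n+1}=X_n+a_{n-r}Y_{n-r},\qquad n\ge r+1, \tag{1.1}$$

and put

$$(X_{n+1},\sigma(n+1))=\begin{cases}(U_{n+1},\ \sigma(n)),&|U_{n+1}|\le M_{\sigma(n)},\\ (x^*,\ \sigma(n)+1),&\text{otherwise}.\end{cases} \tag{1.2}$$

The proposal is *accepted* in the first case and *rejected* in the second.

Without delay, any choice of bounds gives convergence under the standard Liapunov and noise conditions, however fast $f$ grows [2, 3]. Theorem 2.1 of [1] asserts the same for (1.2). At a restart, however, $r$ processors are still measuring at points of the abandoned trajectory. These *stale* measurements can throw the new trajectory far away and cause the next restart. Formula (2.7) of [1], which says that the increments following a restart tend to zero, overlooks them. We therefore ask: **for which bounds can the pipe line be left running through a restart?**

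Theorem 2.1 below answers this for all polynomial growth classes. For instance, with $a_n=1/n$ and $p>1$, convergence is guaranteed for the class of growth $O(|x|^p)$ exactly when $\liminf M_k^{p-1}/k=0$. With slower gains, a second mechanism of divergence appears when $L\ge2$, and it affects even sublinear functions.

Among later results, Lei and Chen [4] use expanding truncations on a network without growth conditions. Their agents compare truncation numbers and ignore outdated estimates, so the present difficulty does not arise. Andrieu and Vihola [5] study expanding projections under Markovian noise, without delay. Redder, Ramaswamy and Karl [6] prove stability under unbounded random delays, for Lipschitz functions with a stable scaling limit. These works give sufficient conditions for other recursions. We know of no earlier counterexample or exact criterion for (1.2).

Section 2 states the criterion. Section 3 proves its convergence half, and Sections 4 and 5 construct the two kinds of divergence. Section 6 repairs the algorithm, and a standard argument is placed in the appendix. A prime denotes transposition and $V_x$ a gradient. The positive constants $K$ and $c$ may change from line to line. Throughout,

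$$r\ge1,\qquad a_n=n^{-\alpha},\qquad \tfrac12<\alpha\le1 .$$

## 2. Admissible Truncation Bounds

We use the conditions of [1], with a single root.

(A1) $\xi_n=\mu_n+\nu_n$, where $\sum a_n\mu_n$ converges and $\nu_n\to0$ a.s.

(A2) $f$ is continuous and has exactly one zero $\theta$. There is a $C^2$ function $V\ge0$ with $V(x)\to\infty$ as $|x|\to\infty$ and $V_x'(x)f(x)<0$ for $x\ne\theta$.

Let $\mathcal F_p$ consist of the functions satisfying (A2) for which $|f(x)|\le B\max(1,|x|)^p$ with some $B\ge1$. Call $\{M_k\}$ *admissible* for a class if $X_n\to\theta$ a.s. for every $f$ in the class, all errors satisfying (A1), every $x^*$ and all initial values.

**Theorem 2.1.** *Let $p>0$. The bounds **fail** to be admissible for $\mathcal F_p$ if and only if the condition in the relevant row holds as $k\to\infty$.*

| | Range | Condition for failure |
|---|---|---|
| (a) | $L=1$, or $p>1/\alpha$ | $\liminf a_kM_k^{p-1}>0$ |
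| (b) | $L\ge2$, $1<p=1/\alpha$ | $\sum_{j\le k}M_j^{-p(p-1)}=O(\log M_k)$ |
| (c) | $L\ge2$, $1<p<1/\alpha$ | $a_kM_k^{p(1-\alpha)}\to\infty$ |
| (d) | $L\ge2$, $p=1=\alpha$ | $\sum_{j\le k}\log M_j=O(\log M_k)$ |
| (e) | $L\ge2$, $p=1>\alpha$ | $a_kM_k^{1-\alpha}(\log k)^{-\alpha}\to\infty$ |
| (f) | $L\ge2$, $p<1$ | $a_kM_k^{p-\alpha}\to\infty$ |

The bounds need no regularity beyond monotonicity, and the answer is the same for every $r\ge1$.

**Corollary 2.2.** *If $\alpha=1$, the bounds $(k+1)^\beta$, $\beta>0$, are admissible for $\mathcal F_p$ exactly when $\beta(p-1)<1$. For any $\alpha\in(1/2,1]$, the bounds $2^k$ are admissible exactly when $p\le1$ if $L=1$, and exactly when $p\le\alpha$ if $L\ge2$.*

All convergence arguments are made on a fixed sample path satisfying (A1). On such a path

$$\Big|\sum_{n=i}^ja_n\xi_n\Big|\le\varepsilon_i\Big(1+\sum_{n=i}^ja_n\Big)\quad(j\ge i),\qquad \varepsilon_i\to0. \tag{2.1}$$

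Let $t_k$ be the time of the $k$th rejection. Thus $X_{t_k}=x^*$ and $t_k>k+r$. An *envelope* of $f$ is a nondecreasing function $G\ge1$ with $|f(x)|\le G(|x|)$. The next lemma is proved in the appendix.

**Lemma 2.3.** *Assume* (A1) *and* (A2). *If there are finitely many rejections, then $X_n\to\theta$. Otherwise $\{X_n\}$ is unbounded and, for every envelope $G$,*

$$g_k:=a_{t_k}G(M_{k-1})\to\infty. \tag{2.2}$$

For the counterexamples, note that $\xi_{n-r}$ first enters the algorithm in $U_{n+1}$, and does so additively. Deterministic errors can therefore make the proposals take any prescribed values. Independent nondegenerate Gaussian errors put finitely many proposals in prescribed nonempty open sets with positive probability. We call this *steering*.

**Example 2.4.** Let $L=\alpha=1$, $f(x)=-x-x^3$, $x^*=0$ and $M_k=\exp(3^k)$, with i.i.d. standard normal errors. Then $\{X_n\}$ is unbounded with positive probability, although every restart is made at the root.

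To see this, put $n_k=(r+2)k$, $E_{k_0}=1$ and $E_{k+1}=3E_k+K\log k$, with $K=K(r)$ large. For large $k_0$ we have $E_k\le3^k/10$ for all $k\ge k_0$. Let $P_k$ be the statement that $\sigma(n_k)=k$, and that $X_{n_k-r},\dots,X_{n_k}$ have a common sign and satisfy $\big|\log|X_n|-3^k/2\big|\le E_k$. By steering and independence, there is positive probability that $P_{k_0}$ holds and $|\xi_n|\le n$ for all $n\ge n_{k_0}-r$.

On this event, suppose $P_k$ holds. The next $r+1$ steps have a common sign. Any nonempty sum of them, altered by at most 1, has log-modulus within $E_{k+1}$ of $3^{k+1}/2$, hence modulus between $2M_k$ and $M_{k+1}$. So the first step is rejected and the other $r$ are accepted. The following step was measured at 0 and has length at most 1. This gives $P_{k+1}$.

Such overshooting is familiar for explicit schemes without truncation [7]. Here it survives the restarts.

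## 3. Estimates of the Rejection Times

We begin with general envelopes, subject to the following condition.

(A3) $G:[0,\infty)\to[1,\infty)$ is nondecreasing, and $G(u)/u^q$ is nondecreasing on $[1,\infty)$ for some $q>1$.

Write $H(u)=G(u)/u$ and $H_k=H(M_k)$.

**Theorem 3.1.** *Assume* (A1) *and* (A2), *and let $f$ have an envelope satisfying* (A3) *with $\alpha q>1$. If $\liminf a_kH_k=0$, then $X_n\to\theta$ a.s.*

The idea is that a small stale step leads to a long wait for the next rejection. During the wait the gain decreases, which makes the next stale step smaller.

For the rest of this section, suppose that there are infinitely many rejections, and set $T_k=\sum_{n=t_k}^{t_{k+1}-1}a_n$.

**Lemma 3.2.** *For any envelope $G$ and all large $k$,*

$$|U_m|\le3rg_k+2\sum_{n=t_k}^{m-1}a_nG(|X_n|),\qquad t_k<m\le t_{k+1}, \tag{3.1}$$

$$T_k\ge \frac{R}{4G(R)}\qquad\text{whenever }6rg_k\le R\le M_k. \tag{3.2}$$

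*Under* (A3) *we also have*

$$t_{k+1}-t_k\ge(6rH_k)^{-q}\,t_k^{\alpha q}, \tag{3.3}$$

$$k\le K\log t_k+KH_k^q\sum_{i:\ k/4\le2^i\le t_k}2^{i(1-\alpha q)}. \tag{3.4}$$

*Proof.* We have $U_m=x^*+\sum_{n=t_k-r}^{m-r-1}a_nY_n$. The stale terms $a_nf(X_n)$, $n<t_k$, contribute at most $2rg_k$. Now (2.1), (2.2) and $G\ge1$ give (3.1). At the first $m>t_k$ with $|U_m|>R$, (3.1) yields $R\le R/2+2G(R)T_k$, which is (3.2).

Let $h=6ra_{t_k}H_k$. Inequality (3.3) says $t_{k+1}-t_k\ge h^{-q}$, which is trivial if $h\ge1$. If $h<1$, take $R=hM_k=6ra_{t_k}G(M_k)$ in (3.2). Since $G(R)\le h^qG(M_k)$,

$$a_{t_k}(t_{k+1}-t_k)\ge T_k\ge a_{t_k}h^{-q}.$$

Finally, consider $k/2\le j\le k$. Then $H_j\le H_k$ and $k/2\le t_j\le t_k$. By (3.3), at most $1+KH_k^q2^{i(1-\alpha q)}$ of these $t_j$ lie in $[2^i,2^{i+1})$. Summing over $i$ gives (3.4). ∎

*Proof of Theorem 3.1.* Take a subsequence on which $a_kH_k\to0$. On it, $M_k^{q-1}\le H_k\le k$ eventually, so $G(M_k)\le k^{q/(q-1)}$. By (2.2), $\log t_k=O(\log k)$. Since $\alpha q>1$, (3.4) gives

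$$k\le K\log k+Kk(a_kH_k)^q=o(k).$$

This is a contradiction. Hence the rejections stop, and Lemma 2.3 applies. ∎

*Proof of Theorem 2.1, "only if".* We show that infinitely many rejections force the tabulated condition. Take $G(u)=B\max(1,u)^p$. Then (2.2) reads

$$t_{k+1}^\alpha=o(M_k^p). \tag{3.5}$$

*Row (a).* Theorem 3.1 covers $p>1/\alpha$. Let $L=1$. The derivative $V_x$ does not vanish off $\theta$ and $V\to\infty$, so $(x-\theta)f(x)<0$ for $x\neq\theta$. Suppose $a_kM_k^{p-1}\to0$ on a subsequence. For such $k$, uniformly in $k/2\le j\le k$, every step made between $t_j$ and $t_{j+1}$ has length $o(M_j)$.

Say $U_{t_{j+1}}>M_j$, the other sign being symmetric. Let $l<t_{j+1}$ be the last time with $X_l\le M_j/2$. Apart from the first $r+1$, the steps from $X_l$ to $U_{t_{j+1}}$ are measured where $f<0$. By (2.1), $M_j/2\le o(M_j)+T_j$, so $T_j\ge M_j/4$. Since $\sum_{n<t}a_n\le2t^\alpha$, (3.5) gives

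$$\sum_{k/2\le j\le i}M_j\le8t_{i+1}^\alpha\le\tfrac12M_i^p,\qquad k/2\le i\le k.$$

This is impossible if $p\le1$. If $p>1$, it shows that at most $R^{p-1}$ of these indices $j$ have $M_j\in(R/2,R]$. Summing over $R=M_k,M_k/2,\dots$ gives $k\le KM_k^{p-1}=o(k^\alpha)$, again impossible.

*Row (b).* By (3.3), $t_{j+1}/t_j\ge1+cM_j^{-p(p-1)}$ for large $j$. Take logarithms, sum, and use (3.5).

*Row (c).* By (3.4) and (3.5),

$$k\le K\log t_k+KM_k^{p(p-1)}t_k^{1-\alpha p}=o\big(M_k^{p(1-\alpha)/\alpha}\big).$$

*Rows (d) and (e).* Gronwall's inequality applied to (3.1) gives $M_k\le3rg_ke^{2BT_k}$. Hence $T_k\ge c[\log(M_k/M_{k-1})+\log t_k]$ for large $k$, and

$$\log M_k+\sum_{1\le j\le k}\log t_j\le K\sum_{n<t_{k+1}}a_n. \tag{3.6}$$

If $\alpha<1$, this gives $k\log k\le Kt_{k+1}^{1-\alpha}=o(M_k^{(1-\alpha)/\alpha})$. If $\alpha=1$, it first gives $\log M_j\le K\log t_{j+1}$. A second use of (3.6), together with (3.5), then yields

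$$\sum_{j\le k}\log M_j\le K\log t_{k+1}\le K\log M_k.$$

*Row (f).* Here $g_k=o(M_k)$, so (3.2) with $R=M_k$ gives

$$\sum_{j\le k}M_j^{1-p}\le K\sum_{n<t_{k+1}}a_n.$$

If $\alpha=1$, the right side is $O(\log M_k)$, which is impossible. If $\alpha<1$, it is $o(M_k^{p(1-\alpha)/\alpha})$. The number of $j$ with $M_j\in(R/2,R]$ is then $o(R^{p/\alpha-1})$. This forces $p>\alpha$, and dyadic summation gives $k=o(M_k^{p/\alpha-1})$. ∎

## 4. Divergence by Overshooting

**Theorem 4.1.** *Let $G$ satisfy* (A3), *let $\liminf a_kH_k>0$, and take $x^*=0$. There is a $C^\infty$ function $f$ with*

$$x'f(x)\le-|x|^2,\qquad |f(x)|\le KG(K|x|),$$

*such that, for any initial values and independent $N(0,n^{-2}I)$ errors, $\{X_n\}$ is unbounded with positive probability. The same holds for i.i.d. $N(0,I)$ errors if $L\ge2$, or if $\alpha=1$ and $G$ has polynomial growth.*

These errors satisfy (A1), and $f$ satisfies (A2) with $V=|x|^2$. The condition in row (a) forces $p>1$, so the choice $G(u)=\max(1,u)^p$ completes that row.

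**Corollary 4.2.** (i) *No sequence of bounds is admissible for all smooth $f$ with $x'f(x)\le-|x|^2$.*

(ii) *Let* (A3) *hold with $\alpha q>1$. Consider the functions satisfying* (A2) *and $|f(x)|\le CG(C|x|)$ for some $C$. The bounds are admissible for this class if and only if $\liminf a_kG(CM_k)/M_k=0$ for every $C\ge1$.*

*Proof.* For (i), take $G(u)=\max(1,u)^2(1+\#\{k:M_k\le u\})$. For (ii), apply Theorems 3.1 and 4.1 to $CG(Cu)$. ∎

*Proof of Theorem 4.1.* We design an orbit, make $f$ constant near its nonzero points, and show that the noisy algorithm can follow it.

*Step 1. Targets.* Take $k_0$ large, and divide the times $n\ge n_0=k_0+r+2$ into cycles of length $2r+2$, numbered $m=0,1,\dots$. Each cycle has a scale $S_m$ and is either *rejecting* or *climbing*. Let $k_m$ be $k_0$ plus the number of rejecting cycles before cycle $m$, and put $R_m=M_{k_m}/(2r^2)$.

If $m=0$ or $R_m\le4S_{m-1}$, cycle $m$ is rejecting and $S_m=R_m$. Otherwise it is climbing and $S_m=2S_{m-1}<R_m/2$. Thus $S_{m-1}\le S_m\le4S_{m-1}$, infinitely many cycles are rejecting, and $S_m\to\infty$. Write $S(n)$ for the scale at time $n$.

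The targets $z_n$ in cycle $m$ are

$$S_m\cdot\big(1,\,2,\dots,r,\ s;\ -r,\,-3r,\dots,-(2r+1)r\big).$$

If the preceding cycle is rejecting, then $s=r$, and the time of this entry is called a *repeat*. Otherwise $s=r+\frac12$. The last time of a rejecting cycle is a *reset*. All other times are *ordinary*. In cycle $m$,

$$|z_n|\ge M_{k_m}+S_m\ \text{ at a reset},\qquad |z_n|\le M_{k_m}-S_m/2\ \text{ otherwise}. \tag{4.1}$$

At least half of the cycles $1,\dots,m$ are of one kind. So either $2r^2S_m\ge M_k$ for some $k\ge m/2$, or $S_m\ge2^{m/2}$. Use the hypothesis in the first case and $H(u)\ge u^{q-1}$ in the second. In both cases,

$$a_nH(2r^2S(n))\ge c\qquad\text{for large }n. \tag{4.2}$$

*Step 2. The orbit.* Fix a unit vector $e$, and put $w_n=n^{-1/L}(\log n)^{-2}$ and $\rho_n=w_nS(n)$. We may assume $w_{n_0}\le1/100$. We choose points $u_n$ such that:

1. $|u_n-z_ne|\le S(n)/25$;
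2. the closed balls $D_n$ with centre $u_n$ and radius $2\rho_n$, for ordinary $n$, are disjoint;
3. if $n$ is a repeat, then $u_n=u_{n-1}$ and $u_{n+r+1}-u_{n+r}=(a_n/a_{n-1})(u_{n+r}-u_{n+r-1})$.

Proceed in order of time, taking each point not fixed by property 3 within $S(n)/100$ of $z_ne$. For property 2 it suffices to avoid the balls of radius $4w_jS(n)$ about the earlier $u_j$. Their total volume is at most $KS(n)^L\sum_{j\ge n_0}w_j^L$. For large $k_0$ this is less than a third of the available volume.

Sometimes the choice of $u_n$ also fixes $u_{n+1}=(1+\lambda)u_n-\lambda u_{n-1}$ through property 3, where $\lambda$ is a ratio of successive gains. We then avoid the preimages of those balls as well, which have smaller volume. The three targets concerned are in arithmetic progression with difference $-2rS(n)$. So $u_{n+1}$ is far from $u_n$, and is within $(0.03+2r(1-\lambda))S(n)\le S(n)/25$ of $z_{n+1}e$.

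*Step 3. The function.* Put $x_n=0$ at resets and $x_n=u_n$ otherwise. Let $d_n=u_{n+r+1}-x_{n+r}$. By property 3, $d_n=0$ at a reset, and $d_n/a_n=d_{n-1}/a_{n-1}$ at a repeat.

For ordinary $n$, the list of targets shows that $d_n$ is within $2S(n+r+1)/25$ of some $\zeta e$ with

$$\zeta z_n<0,\qquad S(n+r+1)/2\le|\zeta|\le KS(n).$$

Every $x\in D_n$ is within $0.06S(n)$ of $z_ne$. Hence $x'd_n\le-S(n)^2/4$ and $S(n)/2\le|x|\le KS(n)$, where $K$ depends only on $r$. For large $k_0$ it follows that $x'd_n/a_n\le-|x|^2$ on $D_n$.

Set $f(x)=-x$ outside the balls, and on $D_n$ set

$$f(x)=\chi_n(x)\,d_n/a_n-(1-\chi_n(x))\,x.$$

Here $\chi_n$ is smooth, $[0,1]$-valued, supported in $D_n$, and equal to 1 within distance $\rho_n$ of $u_n$. The balls are locally finite, so $f$ is smooth, and $x'f(x)\le-|x|^2$. By (4.2), $|d_n|/a_n\le KG(2r^2S(n))$, which gives the growth bound. Moreover $a_nf(x)=d_n$ if $n$ is a reset and $x=0$, or if $n$ is not a reset and $|x-u_n|\le\rho_n$.

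*Step 4. The errors.* By steering, there is positive probability that the first $k_0$ proposals are rejected and $|U_n-u_n|<\rho_n$ throughout cycle 0. This event is independent of the event

$$a_j|\xi_j|\le w_jS(j)^{1/2}\qquad\text{for all }j>n_0+r. \tag{4.3}$$

In each case of the theorem, $w_jS(j)^{1/2}/a_j$ eventually exceeds the standard deviation of the error by a factor $j^c$. For $L\ge2$ this follows from $\alpha>1/L$. For $\alpha=1$ and $G$ of polynomial growth it follows from (4.2). For covariance $j^{-2}I$ it is immediate. Hence (4.3) has positive probability.

On both events we prove $|U_n-u_n|\le\rho_n$ by induction. Suppose this holds before time $n$. By (4.1), the rejections since $n_0$ have occurred exactly at the resets. If $b<n$ is the last reset, then

$$U_n-u_n=\sum_{j=b-r}^{n-r-1}a_j\xi_j.$$

Every complete cycle strictly between $b$ and $n$ doubled the scale, so $n-b\le K\log S(n)$. In the sum, therefore, $w_j/w_n\le(n/j)^3\le K\log^3S(n)$, with $K$ depending only on $r$. Thus

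$$|U_n-u_n|\le Kw_nS(n)^{1/2}\log^4S(n)\le\rho_n,$$

provided $S_0$ is large. The algorithm follows the unbounded orbit. ∎

## 5. Divergence by Drifting

When $L\ge2$, a stale step need not reach the next bound by itself. It may place the iterate where $f$ carries it there.

**Theorem 5.1.** *Suppose the range and the condition of one of the rows* (b)–(f) *hold, and take $x^*=0$. There are a smooth $f\in\mathcal F_p$ and deterministic errors, tending to zero exponentially fast, for which $\{X_n\}$ is unbounded.*

We again begin with an orbit. Let $e_1,e_2$ be the first two coordinate vectors, and write $x^{(1)}=e_1'x$. For $B\ge1$ put $\phi_n(u)=\min(Ba_nu^p,u)$. Start with $t_{k_0}=k_0+r+1$. Given $t_k$, set

$$\gamma_k=\phi_{t_k}(M_{k-1}/2),\qquad x_{t_k}=\dots=x_{t_k+r-1}=0,\qquad x_{t_k+r}=(-1)^k\gamma_ke_1 .$$

Continue with the proposals $x_n+\phi_{n-r}(|x_{n-r}|)e_2$ until one has norm greater than $M_k$. This must happen because $\sum a_n=\infty$, and it defines the rejection time $t_{k+1}$.

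The orbit obeys (1.1)–(1.2) with $a_nY_n$ replaced by

$$d_n=\begin{cases}\phi_n(|x_n|)e_2,&t_k\le n<t_{k+1}-r,\\ 0,&t_{k+1}-r\le n<t_{k+1}-1,\\ (-1)^{k+1}\gamma_{k+1}e_1,&n=t_{k+1}-1.\end{cases}$$

Between rejections $|x_n|$ is nondecreasing. Since $\phi_n(u)\le u$, we have $|x_{t_{k+1}-1}|>M_k/2$. Therefore

$$|d_n|\le Ba_n|x_n|^p,\qquad x_n^{(1)}d_n^{(1)}\le0. \tag{5.1}$$

**Lemma 5.2.** *Under the hypothesis of Theorem* 5.1, *$B$ and $k_0$ can be chosen so that $\gamma_k\ge1$ for all $k\ge k_0$ and $\gamma_k\to\infty$.*

*Proof.* Here constants do not depend on $B$ or on the large number $k_0$. Let $k\ge k_0-1$, and assume $\gamma_j\ge1$ for $k_0\le j\le k$. We show that

$$t_{k+1}^\alpha\le\delta_kM_k^p, \tag{5.2}$$

where $\delta_k\to0$ does not depend on $k_0$. Then $\gamma_{k+1}\ge\min(2^{-p}/\delta_k,M_k/2)$, and the lemma follows by induction.

For a level $v=2^i\gamma_j\le M_j$, $i\ge0$, consider the times in $[t_j,t_{j+1})$ with $v\le|x_n|<2v$. Omit the last $r+1$ of them. The steps measured at the others are all added before the norm reaches $2v$, so their total length is less than $2v$. At most one has length $|x_n|$, and the rest have length at least $Ba_nv^p$. Including the $r$ times spent at 0, we obtain

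$$T_j\le\frac2B\sum_vv^{1-p}+Ka_{t_j}N_j, \tag{5.3}$$

where $N_j\le K\log M_j$ is the number of levels. If $p\ge1$, then $\gamma_j\ge a_{t_j}M_{j-1}/2$, so also

$$N_j\le K[\log(M_j/M_{j-1})+\log t_j]. \tag{5.4}$$

*Row (d).* For $k_0\ge B$, (5.3) gives $\log(t_{j+1}/t_j)\le T_j\le KB^{-1}\log M_j$. With $B$ large, the condition yields $t_{k+1}\le(k+r+2)M_k^{1/2}$. It also implies $k=O(\log M_k)$, and (5.2) follows.

In the other rows $\alpha<1$. Put $\tau_j=t_j^{1-\alpha}$, so that $\tau_{j+1}-\tau_j\le T_j$. We need $\tau_{k+1}=o(M_k^{p(1-\alpha)/\alpha})$.

*Row (f).* By (5.3), $T_j\le KM_j^{1-p}$. So $\tau_{k+1}\le KkM_k^{1-p}$.

*Row (e).* By (5.3) and (5.4), $\tau_{k+1}\le K(k\log t_{k+1}+\log M_k)$. So $\tau_{k+1}\le K(k\log k+\log M_k)$.

*Row (c).* Here $\sum_vv^{1-p}\le K$, and (5.4) gives $T_j\le K[1+\log(M_j/M_{j-1})]$. So $\tau_{k+1}\le K(k+\log M_k)$.

In these three rows the tabulated condition gives the required order, with $B=1$.

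*Row (b).* Put $b=p(p-1)=p(1-\alpha)/\alpha$. We have $\sum_vv^{1-p}\le K\gamma_j^{1-p}$. The two branches of $\phi$ give $\gamma_j^{1-p}\le K\tau_jM_{j-1}^{-b}+Ba_{t_j}$. Hence

$$\tau_{j+1}\le\big(1+KB^{-1}M_{j-1}^{-b}\big)\tau_j+Ka_j\log M_j.$$

The condition bounds the product of the first factors by $M_k^{K/B}$. It also implies $k\le KM_k^b\log M_k$. For large $B$, therefore,

$$\tau_{k+1}\le Kk^{1-\alpha}M_k^{K/B}\log M_k\le KM_k^{b(1-\alpha)+K/B}\log^2M_k=o(M_k^b).\qquad∎$$

*Proof of Theorem 5.1.* Move each nonzero $x_n$ towards the origin by at most $2^{-n}$, so that the resulting points $\tilde x_n$ are distinct. For these $n$ put

$$y_n=d_n/a_n-2^{-n}\operatorname{sgn}(x_n^{(1)})\,e_1.$$

By (5.1), $\tilde x_n^{(1)}y_n^{(1)}<0$. By Lemma 5.2, $|\tilde x_n^{(1)}|\ge1/2$, and each slab $|x^{(1)}|\le R$ contains only finitely many of these points. We can therefore choose a smooth even function $W\ge0$, increasing so fast on $[0,\infty)$ that

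$$V(x)=|x|^2+W(x^{(1)})$$

satisfies $V_x'(\tilde x_n)y_n<0$ for all these $n$.

Take disjoint closed balls about the $\tilde x_n$, of radius at most $1/4$, on which $V_x'(x)y_n<0$. The field $f_0(x)=-x(1+|x|^2)^{-1/2}$ satisfies $V_x'f_0<0$ off the origin. Let $f=f_0$ outside the balls. Inside each ball, pass smoothly from $f_0$ to $y_n$ by convex combination, with $f(\tilde x_n)=y_n$. Then (A2) holds, and $f\in\mathcal F_p$ by (5.1).

Put $\tilde x_n=0$ when $x_n=0$. Choose the errors so that the first $k_0$ proposals are rejected. Afterwards, let $U_n=\tilde x_n$ where the orbit accepts, and let $U_n$ be the orbit's own proposal where it rejects. Then $X_n=\tilde x_n$ and $|a_n\xi_n|\le K2^{-n}$ for $n\ge t_{k_0}$. ∎

This completes the proof of Theorem 2.1.

## 6. Further Discussions

Corollary 4.2 shows that no choice of bounds gives (1.2) the generality of the undelayed algorithm. A small modification does, in the spirit of the comparison of truncation numbers in [4].

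**Theorem 6.1.** *Whenever $\sigma(n-r)\ne\sigma(n)$, replace $a_{n-r}Y_{n-r}$ in* (1.1) *by zero, or by any vector of length at most one. Under* (A1) *and* (A2), *for any bounds $M_k\uparrow\infty$, there are finitely many rejections and $X_n\to\theta$ a.s.*

*Proof.* The replaced steps are exactly the $r$ steps following each rejection. The argument for (2.2) in the appendix uses only that these steps are bounded, so it now excludes infinitely many rejections. From then on the recursion is eventually unmodified, and the last paragraph of the appendix applies. ∎

Each measurement need only carry the value of $\sigma$ at which it began. Finitely many measurements are lost, after which all $r+1$ processors are fully used, as intended in [1].

Theorem 2.1 is a worst-case statement over a class. A particular function may converge with inadmissible bounds. The examples of Section 5 also use specially chosen errors, and we do not claim that rows (b)–(f) remain sharp for every fixed error distribution.

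## Appendix

*Proof of Lemma 2.3.* We adapt the crossing argument of [2]. By (A2), $V$ has its unique minimum at $\theta$.

*Claim.* Let $D$ be compact and $V(\theta)<c_1<c_2$. Only finitely many $l$ admit an $m>l$ such that $X_{l-2r},\dots,X_{m-1}\in D$, the proposals $U_{l-r+1},\dots,U_m$ are accepted, $V(X_l)\le c_1$, and $V(X_m)\ge c_2$.

Suppose otherwise. Increasing $l$, we may assume $V(X_i)>c_1$ for $l<i\le m$. The increments between times $l-r$ and $m$ tend to zero uniformly as $l\to\infty$. So $X_l\to\bar x$ along a subsequence, with $V(\bar x)=c_1$.

For $\eta>0$, let $j$ be the first index with $\sum_{n=l-r}^{j-r-1}a_n\ge\eta$. By (2.1),

$$|X_i-\bar x|\le K\eta+o(1),\qquad l-r\le i\le\min(j,m).$$

For small $\eta$ this gives $j<m$ eventually. Summing the steps and using the continuity of $f$, we get $\limsup_l|X_j-\bar x-\eta f(\bar x)|=o(\eta)$. Therefore, for small $\eta$,

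$$\limsup_lV(X_j)\le V(\bar x)+\eta V_x'(\bar x)f(\bar x)+o(\eta)<V(\bar x). \tag{a.1}$$

This contradicts $V(X_j)>c_1$ and proves the claim.

Suppose there are infinitely many rejections. Then the proposals are unbounded, and hence so are the iterates. If $g_k$ were bounded on a subsequence, the $r$ steps following $t_k$ would be bounded on it. For large $k$ in the subsequence, $U_{t_k+1},\dots,U_{t_k+2r}$ would then be accepted, and $X_{t_k},\dots,X_{t_k+2r}$ would lie in a fixed set $\{V\le c_1\}$ with $c_1>V(\theta)$.

Put $c_2=c_1+1$ and $D=\{V\le c_2\}$. While the iterates remain in $D$, the further steps are small. Since $M_k\to\infty$, the iterates must leave $D$ by an accepted step before time $t_{k+1}$. This contradicts the claim with $l=t_k+2r$, and proves (2.2).

Finally, suppose there are finitely many rejections. Then $\{X_n\}$ is bounded, and the claim shows that $V(X_n)$ converges. If $\bar x\ne\theta$ were a limit point, the computation leading to (a.1) would give $\lim V(X_n)<V(\bar x)$, which is absurd. Hence $X_n\to\theta$. ∎
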